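# The Price of the Link for Randomized Exploration in Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case regret of GLM-TSL and GLM-FPL (Kveton et al., 2020) when their noise scale and length of initial exploration are chosen optimally. Let $\kappa$ be the ratio of the largest to the smallest slope of the link function, $d$ the number of features, $K$ the number of arms, and $n$ the horizon. We prove that the known $\tilde O(\kappa^{3/2}d\sqrt{n\log K})$ bound for GLM-TSL is tight in all four parameters at once, already for the leaky ReLU link. Thus the Laplace covariance costs a factor of $\sqrt\kappa$ over a covariance that ignores the link. The known bound for GLM-FPL scales with $\kappa^2d$ and assumes axis-aligned features. We show that the true rate is $\tilde\Theta(\sqrt{\kappa dn})$. Without that assumption, every tuning of GLM-FPL has $\Omega(n^{2/3})$ regret, even when $\kappa=2$ and $d$ is polylogarithmic in $n$.

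## 1 Introduction

In a *generalized linear bandit* (Filippi et al., 2010), an agent repeatedly pulls one of $K$ arms. The mean reward of an arm is a known *link function* of the inner product of its features and an unknown parameter. Regret bounds in this problem depend on $\kappa$, the ratio of the extreme slopes of the link.

Kveton et al. (2020) analyzed two randomized algorithms. GLM-TSL adds Gaussian noise to the maximum likelihood estimate (MLE), with the covariance of the Laplace approximation. GLM-FPL adds Gaussian noise to the rewards and refits the model. Their bounds scale with $\kappa^{3/2}$ and $\kappa^2$, while that of the optimistic algorithm UCB-GLM scales with $\kappa$ (Li et al., 2017). The bound for GLM-FPL also requires *axis-aligned* features, those with at most one non-zero entry, and the authors suggested that this requirement is unnecessary. Both bounds use far more noise than practitioners do, so better tuning might be expected to remove these losses.

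We determine which losses are real. The table omits logarithmic factors in $n$, and its lower bounds hold for every noise scale and every length of initial exploration.

| Algorithm | Features | Kveton et al. (2020) | Optimally tuned regret |
|---|---|---|---|
| GLM-TSL | general | $\kappa^{3/2}d\sqrt{n\log K}$ | $\kappa^{3/2}d\sqrt{n\log K}$ |
| GLM-TSL | axis-aligned | $\kappa^{3/2}d\sqrt{n\log K}$ | $\kappa^{3/2}\sqrt{dn}$ |
| GLM-FPL | axis-aligned | $\kappa^{2}d\sqrt{n\log K}$ | $\sqrt{\kappa dn}$ |
| GLM-FPL | general, $d\ge\log^7n$ | left open | at least $(d/\kappa)^{1/3}n^{2/3}$ |

The general bound for GLM-TSL therefore cannot be improved beyond logarithmic factors. Where both earlier theorems apply, they rank the algorithms in the wrong order: GLM-FPL is better by a factor of $\kappa$, although its bound was worse by $\sqrt\kappa$.

## 2 Setting

We write $e_1,\dots,e_d$ for the standard basis, $g$ for a standard normal variable, and $c$ for positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\log n$.

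The arms are a fixed finite set of vectors in the unit ball of $\mathbb R^d$. In round $t$, the agent pulls arm $X_t$ and observes $Y_t=\mu(X_t^\top\theta_*)+\eta_t$. The *gap* $\Delta_x$ is the difference between the best mean reward and that of arm $x$. The largest gap is $\Delta_{\max}$, and the *regret* is $R(n)=\mathbb E\sum_{t\le n}\Delta_{X_t}$. By rescaling, we assume that $1\le\dot\mu\le\kappa$ and that the noise is $1$-sub-Gaussian.

Unless stated otherwise, the noise is i.i.d. $\mathcal N(0,1)$ and the link is the *leaky ReLU*
$$\mu(u)=\max\{u,\kappa u\}.$$
Rounding its corner makes it continuously differentiable, as Kveton et al. require, and changes the regret arbitrarily little (Lemma 12).

An *instance* is an arm set that contains $e_1,\dots,e_d$, together with a parameter satisfying $\|\theta_*\|_2\le\kappa\sqrt d$. Hence $\Delta_{\max}\le2\kappa^2\sqrt d$. Since we study the leading term of the regret, we assume throughout that $\kappa,d\ge2$, that $n\ge(\kappa d)^{11}$, and that $n$ exceeds an absolute constant.

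## 3 Algorithms

A *tuning* is a noise scale $a>0$ and an integer $1\le m\le n/d$. In the first $\tau=dm$ rounds, both algorithms pull each $e_i$ exactly $m$ times. This is the initial exploration of Kveton et al. with a best-conditioned basis. In each later round, they pull an arm that maximizes $x^\top\tilde\theta_t$.

The MLE $\bar\theta_t$ is the solution of
$$\sum_{\ell<t}\big(\mu(X_\ell^\top\theta)-Y_\ell\big)X_\ell=0.\tag{1}$$
Let $G_t=\sum_{\ell<t}X_\ell X_\ell^\top$ and $H_t=\sum_{\ell<t}\dot\mu(X_\ell^\top\bar\theta_t)X_\ell X_\ell^\top$.

- **GLM-TSL** draws $\tilde\theta_t\sim\mathcal N(\bar\theta_t,a^2H_t^{-1})$.
- **GLM-FPL** obtains $\tilde\theta_t$ by solving (1) after adding fresh $\mathcal N(0,a^2)$ noise to each $Y_\ell$.

For either algorithm, the *optimally tuned regret* is
$$R_K=\inf_{a,m}\ \sup_{\text{instances with at most }K\text{ arms}}R(n).$$
We define $R_{\rm axis}$ in the same way over axis-aligned instances. The tuning may depend on $\kappa$, $d$, $K$, and $n$.

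## 4 Analysis

Section 4.1 describes the main difficulty and Section 4.2 our main instance. Sections 4.3 and 4.4 treat the two algorithms, and Section 4.5 discusses the results.

### 4.1 Technical Challenges

A large $m$ or a large $a$ wastes pulls. The hard part is to show that GLM-TSL fails for every $a$ up to about $\sqrt{\kappa d}$. For this, the MLE must make errors typical of slope $1$ in $\Omega(d)$ coordinates, all with the same sign, while its reported variances are typical of slope $\kappa$. The initial exploration does not produce such a state. We show that the algorithm reaches it by its own choices.

Let
$$z=\sqrt{8\log n},\qquad h=m^{-1/2},\qquad D=d-1,\qquad p=\mathbb P(g\ge4).$$
We often use that $z$ exceeds any given absolute constant. An event is *likely* if its probability tends to one as $n\to\infty$, uniformly in all other parameters.

We need two standard Gaussian facts. First, $\mathbb P(|g|>z)\le n^{-4}$, and a $1$-Lipschitz function of a standard normal vector exceeds its mean by $z$ with probability at most $n^{-4}$. Second, by time inversion and reflection, a Brownian motion $W$ satisfies
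$$\mathbb P\big(W(v)\le\gamma v\text{ for all }v\ge v_0\big)=\mathbb P\big(|g|\le\gamma\sqrt{v_0}\big).\tag{2}$$

The *basis run* is the algorithm restricted to arms $e_1,\dots,e_d$. It coincides with the actual run until the latter pulls some other arm. We draw all rewards in advance. Let $\hat y_i(N)$ be the average of the first $N$ rewards of $e_i$, let $N_{t,i}$ be its number of pulls before round $t$, and let $\hat y_{t,i}=\hat y_i(N_{t,i})$. Arm $e_i$ is *steep* if $\hat y_{t,i}>0$ and *flat* otherwise.

In the basis run, (1) separates over coordinates. For i.i.d. standard normal $g_{t,i}$,
$$\begin{aligned}\text{GLM-TSL:}\quad&\tilde\theta_{t,i}=\mu^{-1}(\hat y_{t,i})+s_{t,i}\,g_{t,i},\\ \text{GLM-FPL:}\quad&\tilde\theta_{t,i}=\mu^{-1}(\hat y_{t,i}+s_{t,i}\,g_{t,i}).\end{aligned}$$
Here $s_{t,i}=a/\sqrt{\kappa N_{t,i}}$ for steep arms in GLM-TSL, and $s_{t,i}=a/\sqrt{N_{t,i}}$ in all other cases. The inverse link is $1$-Lipschitz, and
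$$\mu^{-1}(y)=y/\kappa-(1-1/\kappa)\,y_-,\qquad y_-=\max\{-y,0\}.\tag{3}$$
The event
$$E=\big\{|\hat y_i(N)-\mu(\theta_{*,i})|\le z/\sqrt N\ \text{ and }\ |g_{t,i}|\le z\ \text{ for all } i\le d\text{ and }N,t\le n\big\}$$
has probability at least $1-2n^{-2}$. The next lemma shows that lagging arms catch up before most other arms get far ahead.

**Lemma 1.** *Let $D\ge z^2$ and $M\ge m$. Based on the past, each round $t>\tau$ of the basis run is either unmarked, or marked and assigned an arm $i_t$. Suppose that on $E$:*

1. *No marked round follows an unmarked one.*
2. *In a marked round, $g_{t,i_t}\ge4$ implies that the pulled arm has fewer than $M$ earlier pulls.*

*Then on $E$, except with probability $n^{-2}$, at least $5D/6$ of the arms $e_1,\dots,e_D$ have $N_{t,i}\le zM$ in all marked rounds and in the first unmarked one.*

*Proof.* At most $dM$ pulls go to arms with fewer than $M$ earlier pulls. The variables $g_{t,i_t}$ in successive marked rounds are i.i.d., and we extend them to an infinite i.i.d. sequence. Among the first $\lfloor3dM/p\rfloor$, the expected number that reach $4$ is at least $2dM$. By the Chernoff bound, more than $dM$ do so, except with probability $e^{-dM/4}\le n^{-2}$. So there are at most $3dM/p$ marked rounds. At most $D/6$ arms are pulled in more than $36M/p$ of them, and $m+36M/p\le zM$. ∎

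### 4.2 Outline of Our Analyses

Our main instance has $d+1$ arms: the *helpers* $e_1,\dots,e_D$, the *decoy* $e_d$, and the optimal arm $x_*$. For parameters $b$ and $\delta$, let
$$\theta_*=(b,\dots,b,\delta),\qquad x_*=e_d+\varepsilon\Big(\frac1{bD}\sum_{i\le D}e_i-\frac{0.98}{\delta}\,e_d\Big),\qquad\varepsilon=\frac h{\kappa^2}.$$
All our choices satisfy $0<|b|\le\min\{1,\delta\}$, $\varepsilon\le\delta\le\sqrt D$, and $\varepsilon\delta\le0.98Db^2$. The instance is then valid, since $\|\theta_*\|_2^2\le2D$ and
$$\|x_*\|_2^2\le1-0.98\,\varepsilon/\delta+\varepsilon^2/(Db^2)\le1.$$

Because $x_*^\top\theta_*=\delta+0.02\varepsilon$, every other arm has gap at least $h/(50\kappa)$. We say that an algorithm *misses* $x_*$ if it is likely that $x_*$ is never pulled. In that case,
$$R(n)\ge nh/(100\kappa).\tag{4}$$

To prove a miss, it suffices to show that in each round of the basis run some $e_i$ has a strictly higher sampled value than $x_*$. Let $A_t=D^{-1}\sum_{i\le D}\tilde\theta_{t,i}$. The decoy is such an arm when
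$$A_t/b<0.98\,\tilde\theta_{t,d}/\delta.\tag{5}$$
In particular, (5) holds when $A_t/b\le0.96$ and $\tilde\theta_{t,d}\ge0.99\delta$. For small $a$, the concavity of $\mu^{-1}$ suffices.

**Lemma 2.** *Let $D\ge z^{12}$ and $a\le\sqrt D/z^2$. Then both algorithms miss $x_*$ for $b=h/\kappa$ and $\delta=h\sqrt D$.*

*Proof.* On $E$, we have $|\tilde\theta_{t,i}-\theta_{*,i}|\le z(1+a)h\le2\delta/z$. So $\tilde\theta_{t,d}\ge0.99\delta$, and the basis run pulls only the decoy after round $\tau$. It remains to bound $A_t$ when every helper has $m$ pulls.

For $\rho\ge1$, we have $\mathbb E(1/\rho+g)_-\ge\mathbb E(1+g)_->0.08$. By (3),
$$\mathbb E\,\mu^{-1}(h+\rho hg)\le b-0.04\rho h.$$
The average of $D$ independent copies is a $(\rho h/\sqrt D)$-Lipschitz function of a standard normal vector. So it is at most $b-0.03h$, except with probability $n^{-4}$.

In GLM-FPL, $A_t$ is such an average with $\rho=\sqrt{1+a^2}$. In GLM-TSL, it is such an average with $\rho=1$, plus a centered normal variable with standard deviation at most $ah/\sqrt D\le h/z^2$. In both cases, it is likely that $A_t\le b-0.02h\le0.96b$ in all rounds, and (5) follows. ∎

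### 4.3 Analysis of GLM-TSL

**Theorem 3.** *For GLM-TSL and any $2d\le K\le2^d$,*
$$R_K=\tilde\Theta\big(\kappa^{3/2}d\sqrt{n\log K}\big),\qquad R_{\rm axis}=\tilde\Theta\big(\kappa^{3/2}\sqrt{dn}\big).$$

The proof is in Appendix A. The main lower bound has three steps. A long initial exploration is too costly by itself. Otherwise, Lemmas 2 and 4 force $a\ge\sqrt{\kappa D}/z^8$. Any such $a$ explores too much (Lemma 7).

The key lemma follows. The algorithm keeps pulling flat helpers, because their variances are high, and so corrects their errors. It never pulls steep helpers, although all of them are overestimated. The resulting bias has the opposite sign to that in Lemma 2.

**Lemma 4.** *Let $D\ge z^{12}$ and $\sqrt D/z^2\le a\le\sqrt{\kappa D}/z^8$. Then GLM-TSL misses $x_*$ for $b=-h$ and $\delta=h\sqrt D/z^6$.*

*Proof.* The assumptions imply
$$\kappa\ge z^{12},\qquad a\ge z^4,\qquad\delta\ge h,\qquad ah/\sqrt\kappa\le\delta/z^2.$$
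We work in the basis run on $E$, and start with three observations.

**(a)** The decoy is always steep, since $\kappa\delta>zh$. So
$$|\tilde\theta_{t,d}-\delta|\le zh/\kappa+zah/\sqrt\kappa\le2\delta/z.$$
Similarly, a steep helper has $\tilde\theta_{t,i}\le2\delta/z$. It is therefore never pulled and stays steep.

**(b)** A flat helper has $0\ge\bar\theta_{t,i}\ge-h-z/\sqrt{N_{t,i}}\ge-\delta-s_{t,i}$. If also $s_{t,i}\ge\delta$ and $g_{t,i}\ge4$, then $\tilde\theta_{t,i}\ge2s_{t,i}$.

**(c)** We have $|A_t|\le3zah$ and $a\varepsilon\le\delta/z^2$. So $x_*^\top\tilde\theta_t\le1.01\delta+3za\varepsilon<2\delta$.

Mark a round if some flat helper $i_t$ has $s_{t,i_t}>z^2\delta$. Steep helpers stay steep and pull counts do not decrease, so no marked round follows an unmarked one.

*Marked rounds.* Let $M=a^2/(z\delta)^2\ge z^6m$. If $g_{t,i_t}\ge4$, then $\tilde\theta_{t,i_t}>2z^2\delta$ by (b). The decoy, the steep helpers, and the flat helpers with at least $M$ pulls all have sampled values of at most $z^2\delta$. So Lemma 1 applies.

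By (2), each helper independently satisfies $\hat y_i(N)\le0$ for all $N\ge m$ with probability at least $\mathbb P(|g|\le1)>0.68$. It is thus likely that at least $D/2$ helpers are always flat. With Lemma 1, it is likely that every marked round has at least $D/3$ flat helpers with $N_{t,i}\le zM$, and hence with $s_{t,i}\ge\delta$.

The set of flat helpers with $s_{t,i}\ge\delta$ is determined by the past. When it has at least $D/3$ members, one of them has $g_{t,i}\ge4$, except with probability $(1-p)^{D/3}\le n^{-2}$. By (b) and (c), this helper beats $x_*$. So it is likely that $x_*$ loses in all marked rounds.

*Unmarked rounds.* Each helper is steep after the initial exploration with probability $\mathbb P(g>1)>0.15$. So it is likely that at least $D/10$ helpers are steep from then on. Every steep helper has $\bar\theta_{t,i}>0$.

In an unmarked round, every flat helper has $N_{t,i}^{-1/2}\le z^2\delta/a\le h/z^2$, and thus $\bar\theta_{t,i}\ge-h(1+1/z)$. Given the past, the noise in $A_t$ is normal with standard deviation at most $z^2\delta/\sqrt D=h/z^4$. It is therefore likely that in all unmarked rounds
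$$A_t\ge-0.9h(1+1/z)-h/z^3\ge-0.96h.$$
Since $b=-h$, this says $A_t/b\le0.96$, and (5) follows from (a). ∎

### 4.4 Analysis of GLM-FPL

**Theorem 5.** *For GLM-FPL,*
$$R_{\rm axis}=\tilde\Theta\big(\sqrt{\kappa dn}\big).$$
*Moreover, if $d\ge\log^7n$, then*
$$R_{d+1}\ge c\,(d/\kappa)^{1/3}n^{2/3}.$$

The proof is in Appendix A. The upper bound measures errors in mean rewards rather than in parameters (Lemma 9). The second claim holds because the noise of GLM-FPL passes through $\mu^{-1}$, so increasing $a$ also increases the bias.

**Lemma 6.** *Let $D\ge z^{12}$, $a\ge\sqrt D/z^2$, and $w=\min\{1,ah\}$. Then GLM-FPL misses $x_*$ for $\delta=w/\kappa$ and $b=\delta/z^5$.*

*Proof.* We work in the basis run on $E$. It pulls the arm with the highest *index* $\hat y_{t,i}+s_{t,i}g_{t,i}$. The decoy has mean reward $w$ and the helpers have mean reward $w/z^5$. Since $a\ge z^4$, each $\hat y_{t,i}$ is within $s_{t,i}/z^3$ of the mean reward of $e_i$.

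Let $u_t=\max_{i\le d}s_{t,i}$ and $\bar s_t=D^{-1}\sum_{i\le D}s_{t,i}$. We first show that it is likely that
$$\bar s_t\ge\max\{u_t,w\}/z^3\quad\text{for all }t>\tau.\tag{6}$$

Fix $0<v\le ah$. An arm with $s_{t,i}\le v/z$ has index below $w+2v$. An arm with $s_{t,i}\ge v$ and $g_{t,i}\ge4$ has index at least $w+2v$, provided that it is the decoy or $v\ge w$. In either case, the pulled arm has fewer than $M=(za/v)^2$ earlier pulls. Lemma 1 with this $M$ then yields $5D/6$ helpers with $s_{t,i}\ge v/z^{3/2}$. We apply it in two ways.

First, for each $v\ge w$ of the form $a/\sqrt N$ with $m\le N\le n$, mark the rounds with $u_t\ge v$. A union bound over these values gives $\bar s_t\ge\frac56u_t/z^{3/2}$ whenever $u_t\ge w$.

Second, let $v=w/(4z)$ and mark the rounds with $s_{t,d}\ge v$. Then $5D/6$ helpers have $s_{t,i}\ge v/z^{3/2}$ through the first unmarked round. In unmarked rounds, the decoy has index above $0.7w$, while a helper with $s_{t,i}<v$ has index below $0.3w$. So a helper is pulled only if $s_{t,i}\ge v$, and then $s_{t+1,i}\ge v/\sqrt2$. Hence $\bar s_t\ge\frac56v/z^{3/2}\ge w/z^3$ in all rounds. This proves (6).

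By (3), $\mathbb E\,\mu^{-1}(sg)\le-0.19s$. We now use the Lipschitz property of $\mu^{-1}$, Gaussian concentration given the past, and (6). It is likely that in all rounds
$$\begin{aligned}A_t&\le\frac1D\sum_{i\le D}\big(\mu^{-1}(s_{t,i}g_{t,i})+|\hat y_{t,i}|\big)\\&\le-0.19\,\bar s_t+\frac{zu_t}{\sqrt D}+\frac w{z^5}+\frac{\bar s_t}{z^3}\le-0.1\,\bar s_t.\end{aligned}$$
On the other hand, $\tilde\theta_{t,d}\ge-(z+1)u_t\ge-2z^4\bar s_t$. Therefore $\delta A_t/b\le-0.1z^5\bar s_t<0.98\,\tilde\theta_{t,d}$, which is (5). ∎

### 4.5 Discussion

Theorem 3 shows that weighting the covariance by the slope of the link can hurt. If $H_t$ is replaced by $G_t$ and $a=z\sqrt d$, then Lemma 11 below and the argument of Kveton et al. give regret $\tilde O(\kappa d\sqrt{n\log K})$. No tuning of GLM-TSL recovers this factor of $\sqrt\kappa$.

The exponent $2/3$ in Theorem 5 is exact. For $a=1$ and $m=\lceil n^{2/3}\rceil$, the proof of Lemma 11 gives $\|\tilde\theta_t-\theta_*\|_2=\tilde O(\sqrt{d/m})$ with high probability. The regret of GLM-FPL is then $\tilde O(\kappa^2d^{3/2}n^{2/3})$.

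Our lower bounds are in the model of Kveton et al., which allows any sub-Gaussian noise, so (1) is a quasi-likelihood equation. They need a sharp bend in the link and do not apply to logistic bandits. They also assume that $a$ is constant over rounds and that the initial exploration is uniform on the standard basis. We did not optimize the constants or logarithmic factors, which are large.

## 5 Related Work

The closest lower bounds are for linear Thompson sampling. Hamidi and Bayati (2020) showed that it can have linear regret without inflation, using changing arm sets or a mismatched prior. We borrow their idea of adding up many small biases to hide the optimal arm. Our biases come from the link, survive any length of initial exploration, and defeat inflation up to about $\sqrt{\kappa d}$. Zhang and Combes (2021) proved related failures in combinatorial bandits, including under a fixed amount of forced exploration. Jaiswal et al. (2026) gave an $\Omega(d^{3/2}\sqrt n)$ bound for posteriors tempered at level $1/d$. None of these results addresses the dependence on $\kappa$.

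For self-concordant links with matching reward distributions, $\kappa$ can be removed from the leading term (Faury et al., 2020; Perneczky et al., 2026). Under self-concordance, reward perturbations also attain $\sqrt n$ regret with general features after a polynomial warm-up (Janz et al., 2024; Sun et al., 2025). Theorems 3 and 5 show that for GLM-TSL and GLM-FPL, neither conclusion follows from slope bounds alone.

Lemma 9 uses the undersampled-arm argument of Agrawal and Goyal (2013), in the form given by Kveton et al. Its new ingredient is inequality (9).

## 6 Conclusions

Under optimal tuning, the $\kappa^{3/2}d\sqrt{n\log K}$ rate of GLM-TSL is exact up to logarithmic factors. GLM-FPL is better than GLM-TSL by a factor of $\kappa$ on axis-aligned features, but loses the $\sqrt n$ rate on general features. Our results leave open whether a data-dependent noise scale can avoid these lower bounds.

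## A Regret Bounds

In Lemmas 7 and 8, we assume that $m\le\sqrt{\kappa dn}$. Since $n\ge(\kappa d)^{11}$, this implies
$$\tau\le n/2,\qquad nh/\kappa\ge(\kappa d)^{3/2}\sqrt n.\tag{7}$$
Let $Q_t$ be the number of suboptimal pulls before round $t$. If $t>n/2$ and $Q_t<n/5$, then a unique optimal arm has at least $n/5$ pulls.

**Lemma 7.** *Let $D\ge z^{20}$, $a\ge a_0=\sqrt{\kappa D}/z^8$, and $r=\lfloor D/2\rfloor$. For any integer $1\le k\le r/2$, there is an instance with at most $d+d^k$ arms on which GLM-TSL has $R(n)\ge c\,\kappa a_0\sqrt{kdn}$.*

*Proof.* The vectors $f_j=(e_{2j-1}-e_{2j})/\sqrt2$, $j\le r$, are orthonormal and orthogonal to $e_d$. The arms are $e_1,\dots,e_d$ and the at most $(2r)^k\le d^k$ unit vectors
$$\frac1{\sqrt2}\Big(-e_d+\frac1{\sqrt k}\sum_{j\in J}\pm f_j\Big),\qquad|J|=k.$$
Let $\theta_*=\delta(-1,\dots,-1,1)$ with $\delta=a_0\sqrt{kr/n}/160\le1$. Arm $e_d$ is optimal. Every other arm has $x^\top\theta_*\le-\delta/\sqrt2$ and gap at least $\kappa\delta$. Since $D\ge z^{20}$, we have $n\delta^2\ge3\kappa dz^2$.

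Fix $t>n/2$ and a past in which $Q_t<n/5$ and $\|\bar\theta_t-\theta_*\|_{G_t}^2\le dz^2$. By Lemma 11, the latter condition holds with probability at least $1-1/n$. Then $\bar\theta_{t,d}\le\delta+z\sqrt{5d/n}\le2\delta$, so $\tilde\theta_{t,d}\le2\delta$ with probability at least $1/2$.

Each suboptimal pull with $X_\ell^\top\bar\theta_t\ge0$ contributes at least $\delta^2/2$ to $\|\bar\theta_t-\theta_*\|^2_{G_t}$. So there are at most $2dz^2/\delta^2\le n/\kappa$ of them. All other suboptimal pulls have weight $1$ in $H_t$, and $e_d$ is orthogonal to every $f_j$. Hence $\sum_jf_j^\top H_tf_j\le2n$.

We can therefore choose a set $J$ of $k$ indices with $f_j^\top H_tf_j\le4n/r$. For $j\in J$, the variance of $f_j^\top\tilde\theta_t$ is
$$a^2f_j^\top H_t^{-1}f_j\ge\frac{a^2}{f_j^\top H_tf_j}\ge v^2,\qquad v=a_0\sqrt{\frac r{4n}}.$$
The bound on the normal density gives $\mathbb P(|f_j^\top\tilde\theta_t|\le v/8)\le0.1$. By Markov's inequality, with probability at least $0.8$, this happens for at most half of $j\in J$. Then
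$$\frac1{\sqrt k}\sum_{j\in J}|f_j^\top\tilde\theta_t|\ge\frac{\sqrt k\,v}{16}=5\delta.$$

With probability at least $0.3$, this holds together with $\tilde\theta_{t,d}\le2\delta$. The arm with matching signs then has sampled value at least $3\delta/\sqrt2>2\delta$ and beats $e_d$. Lemma 10 with $q=n/5$ gives $R(n)\ge c\kappa\delta n$. ∎

**Lemma 8.** *For any $a$, there are axis-aligned instances with at most $2d$ arms on which GLM-TSL has $R(n)\ge c\,\kappa^{3/2}\sqrt{dn}/z^{12}$ and GLM-FPL has $R(n)\ge c\sqrt{\kappa dn}/z^4$, respectively.*

*Proof.* Every policy has regret at least $\sqrt{(d-1)n}/27$ in some $d$-armed unit-variance Gaussian bandit with means in $[0,1]$ (Lattimore and Szepesvári, 2020, Theorem 15.2). This proves the claim when $\kappa<z^8$. So let $\kappa\ge z^8$, $N_0=n/(5d)$, and $a_1=\sqrt\kappa/z^2\ge z^2$.

*GLM-TSL with $a\le a_1$.* Take arms $e_1,\dots,e_d,-e_1$ and $\theta_*=(-h,h/2,\dots,h/2)$. Arm $-e_1$ is optimal, and all other gaps are at least $\kappa h/2$. With probability at least $0.15$, event $E$ occurs and $\hat y_1(m)>0$. Then $e_1$ and $e_2$ are steep, and by induction on $t$,
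$$|\tilde\theta_{t,1}|\le2h/z<h/2-2h/z\le\tilde\theta_{t,2}.$$
So neither $e_1$ nor $-e_1$ is pulled after round $\tau$. Thus $R(n)\ge c\kappa hn$, which suffices by (7).

*GLM-TSL with $a\ge a_1$.* Take arms $e_1,\dots,e_d$ and $\theta_*=\delta(-1,\dots,-1,1)$ with $\delta=a_1/\sqrt{N_0}$. Call $i\le D$ *open* if $\hat y_i(N)\le0$ for all $N\ge N_0/\kappa$. By (2), this has probability at least $\mathbb P(|g|\le z^{-2})\ge c/z^2$.

Condition on all rewards, assume that they satisfy the inequalities in $E$, and let $q$ be $N_0$ times the number of open arms. If $t>n/2$ and $Q_t<q$, some open arm $i$ has $N_{t,i}<N_0$. If it is steep, then $N_{t,i}<N_0/\kappa$. So whether it is steep or flat, $s_{t,i}\ge\delta$ and $\bar\theta_{t,i}\ge-2s_{t,i}$. Also $\bar\theta_{t,d}\le\delta+z/\sqrt{N_0}\le2\delta$.

Hence $e_i$ beats $e_d$ when $g_{t,i}\ge4$ and $g_{t,d}<0$, which has probability $p/2$. We apply Lemma 10 and average over the rewards. This gives $\mathbb EQ_{n+1}\ge cn/z^2$, and so $R(n)\ge c\kappa^{3/2}\sqrt{dn}/z^4$.

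*GLM-FPL with $a\ge\sqrt\kappa$.* Take arms $e_1,\dots,e_d$ with mean rewards $-\delta,\dots,-\delta,\delta$, where $\delta=\sqrt{\kappa/N_0}$. On $E$, any $i\le D$ with $N_{t,i}<N_0$ has $s_{t,i}\ge\delta$ and $\hat y_{t,i}\ge-2s_{t,i}$. Also $\hat y_{t,d}\le2\delta$ once $N_{t,d}\ge N_0$. The previous argument, with $q=DN_0$, gives $R(n)\ge c\delta n\ge c\sqrt{\kappa dn}$.

*GLM-FPL with $a\le\sqrt\kappa$.* Take arms $e_i$ and $-\lambda e_i$ for $i\le d$, where $\lambda^2=m/(\kappa N_0)\le1$. Let $\theta_{*,i}=-\kappa h/2$ for $i\le D$ and $\theta_{*,d}=-\kappa h/2-h$. Arm $-\lambda e_d$ is optimal, and all other gaps are at least $\kappa\lambda h=\sqrt{\kappa/N_0}$.

Suppose that $e_i$ has $m$ pulls and $-\lambda e_i$ has $N$ pulls. For negative values of coordinate $i$, the perturbed equation (1) is linear. So, provided that the resulting $\tilde\theta_{t,i}$ is negative,
$$\theta_{*,i}-\tilde\theta_{t,i}=\frac{W_i(V)+a\sqrt V\,g_{t,i}}{m+\kappa\lambda^2N},\qquad V=m+\lambda^2N.\tag{8}$$
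Here $W_i(V)=-\sum_{\ell<t}X_{\ell,i}\eta_\ell$, and we may take $W_1,\dots,W_d$ to be independent Brownian motions.

Call $i\le D$ *open* if $W_i\ge4\sqrt m$ on $[m,2m]$. By Brownian scaling, this has a constant positive probability. Condition on all $W_i$, and assume that $W_d(V)\le hV$ for all $V\ge m$ and that $|W_i(V)|\le z\sqrt V$ for all $i$ and $N\le n$. By (2) and independence, for each $i\le D$, these assumptions hold and $i$ is open with probability at least $c$.

When $|g_{t,i}|\le z$, the right side of (8) is at most $z(1+a)h<\kappa h/2$ in absolute value, so $\tilde\theta_{t,i}<0$. Thus the event $F_t$ that no $e_i$ is pulled strictly between rounds $\tau$ and $t$ has probability at least $1-n^{-2}$.

Let $q$ be $N_0$ times the number of open indices. On $F_t\cap\{Q_t<q\}$, some open $i$ has $N<N_0$, so $V$ and the denominator in (8) are at most $2m$. With probability at least $1/5$, we have $0<g_{t,i}\le z$ and $-z\le g_{t,d}<0$. Then (8) gives
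$$-\tilde\theta_{t,i}>\kappa h/2+2h>-\tilde\theta_{t,d},$$
and the optimal arm loses. Lemma 10 and averaging over the $W_i$ give $R(n)\ge cn\sqrt{\kappa/N_0}\ge c\sqrt{\kappa dn}$. ∎

**Lemma 9.** *Consider an axis-aligned instance with any link satisfying $1\le\dot\mu\le\kappa$ and any $1$-sub-Gaussian noise. Let $m=1$. Then $R(n)=O(\gamma\sqrt{dn}+d\Delta_{\max})$, where*

- *$\gamma=4z^2\sqrt\kappa$ for GLM-FPL with $a=2z$,*
- *$\gamma=4z^2\kappa^{3/2}$ for GLM-TSL with $a=2z\sqrt\kappa$.*

*Proof.* For round $t>\tau$ and coordinate $j$, let $V=\sum_{\ell<t}X_{\ell,j}^2$, $S=\sum_{\ell<t}X_{\ell,j}\eta_\ell$, and
$$F(u)=\sum_{\ell<t}X_{\ell,j}\big(\mu(X_{\ell,j}u)-\mu(X_{\ell,j}\theta_{*,j})\big).$$
Then $F(\bar\theta_{t,j})=S$. By Lemma 11, $|S|\le2z\sqrt V$ for all $t$ and $j$, except with probability $1/n$. Fix such a past.

Consider an arm $x=\xi e_j\ne0$ with $N\ge1$ pulls, and let $\phi(u)=|\mu(\xi u)-\mu(\xi\theta_{*,j})|$. All terms of $F(u)$ have the sign of $u-\theta_{*,j}$. Keeping only the terms of arm $x$ gives $|F(u)|\ge N|\xi|\phi(u)$. The slope bounds give $|F(u)|\ge V|u-\theta_{*,j}|\ge V\phi(u)/(\kappa|\xi|)$. We multiply these inequalities and obtain
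$$\phi(u)^2\le\frac{\kappa F(u)^2}{NV}.\tag{9}$$

In GLM-FPL, $F(\tilde\theta_{t,j})=S+2z\sqrt Vg_{t,j}$. So (9) gives $\phi(\tilde\theta_{t,j})\le\gamma/\sqrt N$ when $|g_{t,j}|\le z$.

In GLM-TSL, $|\bar\theta_{t,j}-\theta_{*,j}|\le2z/\sqrt V$, and the standard deviation of $\tilde\theta_{t,j}$ lies between $2z/\sqrt V$ and $2z\sqrt{\kappa/V}$. Since $V\ge N\xi^2$, the same conclusion holds with the second value of $\gamma$.

In both algorithms, $g_{t,j}\ge1$ implies $\tilde\theta_{t,j}\ge\theta_{*,j}$, and $g_{t,j}\le-1$ implies the reverse inequality.

Let $\omega(x)=\gamma/\sqrt N$, which is infinite for an unpulled arm, and let $\bar\omega=\min\{\omega,\Delta_{\max}\}$. Call $x$ *undersampled* if $\Delta_x\le\omega(x)$, and let $x'$ be an undersampled arm with the smallest $\omega$. With probability at least $0.15$, all $|g_{t,j}|\le z$ and the sampled mean of an optimal arm is at least its true mean. The pulled arm is then undersampled. Writing $\mathbb E_t$ for the expectation given the past, we get $\bar\omega(x')\le\mathbb E_t\,\bar\omega(X_t)/0.15$.

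Whenever all $|g_{t,j}|\le z$, comparing $X_t$ with $x'$ gives $\Delta_{X_t}\le2\bar\omega(x')+\bar\omega(X_t)$. Hence
$$\mathbb E_t\,\Delta_{X_t}\le15\,\mathbb E_t\,\bar\omega(X_t)+\Delta_{\max}/n.$$
Almost surely, only the two extreme arms on each axis are pulled after round $\tau$. So the terms $\bar\omega(X_t)$ sum to at most $2d\Delta_{\max}+2\gamma\sqrt{2dn}$, and the claim follows. ∎

**Proof of Theorem 3.** Theorem 3 of Kveton et al. gives a tuning with $m=\tilde O(d)$ for which
$$R(n)\le\tilde O\big(\kappa^{3/2}d\sqrt{n\log K}\big)+(\tau+3)\Delta_{\max}.$$
It applies to our link by Lemma 12. The axis-aligned upper bound is Lemma 9. In both bounds, the terms with $\Delta_{\max}$ are $\tilde O(\sqrt n)$.

For the lower bounds, take arms $e_1,\dots,e_d$ and $\theta_*=e_d$. The initial exploration alone gives
$$R(n)\ge\kappa Dm.\tag{10}$$
If $m>\sqrt{\kappa dn}$, this is at least $\frac12(\kappa d)^{3/2}\sqrt n$, which suffices because $\log K\le d$.

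So let $m\le\sqrt{\kappa dn}$. Lemma 8 gives the bound on $R_{\rm axis}$. It also gives the bound on $R_K$ when $D<z^{20}$, since the two rates then differ by a polylogarithmic factor.

Finally, let $D\ge z^{20}$. If $a\le a_0$, Lemma 2 or Lemma 4 applies, and the claim follows from (4) and (7). If $a\ge a_0$, apply Lemma 7 with $k=\lfloor\log(K/2)/\log d\rfloor$. This choice satisfies $1\le k\le r/2$, $d+d^k\le K$, and $k\ge\log K/(4\log n)$. Therefore
$$R(n)\ge c\,\kappa^{3/2}d\sqrt{n\log K}/z^9.\qquad∎$$

**Proof of Theorem 5.** The upper bound on $R_{\rm axis}$ is Lemma 9. The lower bound follows from (10) when $m>\sqrt{\kappa dn}$, and from Lemma 8 otherwise.

If $d\ge\log^7n$, then $D\ge z^{12}$. Lemmas 2 and 6 together cover every tuning. By (4) and (10), the worst-case regret is at least
$$\max\Big\{\frac n{100\kappa\sqrt m},\ \kappa Dm\Big\}\ge\Big(\frac n{100\kappa}\Big)^{2/3}(\kappa D)^{1/3}.\qquad∎$$

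## B Technical Lemmas

**Lemma 10.** *Let $0\le q\le n/5$ and $0<p'\le1$. For each $t>n/2$, let $F_t$ be an event determined by the past, with $\mathbb P(F_t)\ge3/4$. Suppose that on $F_t\cap\{Q_t<q\}$, a suboptimal arm is pulled with conditional probability at least $p'$. Then $\mathbb EQ_{n+1}\ge p'q/2$.*

*Proof.* If $\mathbb P(Q_{n+1}\ge q)\ge1/2$, the claim is immediate. Otherwise $\mathbb P(F_t\cap\{Q_t<q\})\ge1/4$ for each $t>n/2$, and so $\mathbb EQ_{n+1}\ge p'n/8\ge p'q/2$. ∎

**Lemma 11.** *Let $S_t=\sum_{\ell<t}\eta_\ell X_\ell$. Each of the following statements holds with probability at least $1-1/n$:*

1. *$\|\bar\theta_t-\theta_*\|_{G_t}^2\le dz^2$ for all $\tau<t\le n$.*
2. *$|S_{t,j}|\le2z\sqrt{(G_t)_{jj}}$ for all $j$ and $\tau<t\le n$.*

*Proof.* By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\alpha$,
$$\|S_t\|^2_{(I+G_t)^{-1}}\le\log\det(I+G_t)+2\log(1/\alpha)\quad\text{for all }t.$$
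For $t>\tau$, we have $G_t\succeq I$ and so $G_t^{-1}\preceq2(I+G_t)^{-1}$. Also $\det(I+G_t)\le n^d$. Taking $\alpha=1/n$ gives $\|S_t\|_{G_t^{-1}}^2\le2(d+2)\log n\le dz^2$. By (1) and $\dot\mu\ge1$,
$$\|\bar\theta_t-\theta_*\|_{G_t}^2\le(\bar\theta_t-\theta_*)^\top S_t\le\|\bar\theta_t-\theta_*\|_{G_t}\|S_t\|_{G_t^{-1}},$$
which proves the first statement. For the second, apply the same theorem to each coordinate with $\alpha=n^{-2}$. ∎

**Lemma 12.** *Let $\mu_\zeta$ equal the leaky ReLU outside $(-\zeta,\zeta)$, with a derivative that increases linearly from $1$ to $\kappa$ on this interval. For either algorithm and any fixed instance, tuning, and horizon, the regret under $\mu_\zeta$ converges to that under $\mu$ as $\zeta\to0$.*

*Proof.* The mean rewards converge, so the Gaussian rewards of the two runs can be coupled to agree with probability tending to one. Give both runs the same algorithmic noise.

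For each of the finitely many sequences of pulls, the solutions of (1) and of its perturbed version under $\mu$ are bi-Lipschitz images of non-degenerate Gaussian vectors. So almost surely they are not orthogonal to any non-zero arm. For small enough $\zeta$, they also solve the equations under $\mu_\zeta$, with the same $H_t$. Thus the two runs pull the same arms with probability tending to one. The gaps are bounded and converge, so the regret converges. ∎
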